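# Totally consistent sets of secondary structures in proteins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berman and Jeong call a set of predicted secondary structures metrically consistent if the structures do not compete for residues and their hydrogen bonds create no shortcut for any one of them. When this test is applied only to pairs, the maximum weight of a solution can be approximated within a constant factor. We ask what happens when it is applied to the whole set.

Let $L$ be the largest number of residues in a candidate structure. We give a greedy algorithm with ratio $O(\log L)$. We show that for some $c>0$ and every sufficiently large fixed $L$ it is NP-hard to achieve ratio $c\log L/(\log\log L)^3$, even for weighted anti-parallel β-sheets that do not overlap. Hence no constant ratio is possible unless P = NP.

We also show that the worst-case ratio between the pairwise optimum and the total optimum is $\Theta(\log L)$. If weights are proportional to sizes up to a constant factor, then both this ratio and the ratio of our algorithm are bounded by a constant.

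## 1 Introduction

A predictor of secondary structures scores many candidate α-helices and β-sheets, and then it has to select candidates that can occur together. Cheng and Baldi [7] make this selection greedily, subject to combinatorial rules. If the only rule is that two structures cannot use the same residue for their hydrogen bonds, we get a packing problem for pairs of intervals, which Bar-Yehuda et al. [4] approximate with ratio 4.

Berman and Jeong [5] added a geometric rule. They view a protein as a graph of peptide and hydrogen bonds, and they require each selected structure to be *rigid*: the rest of the graph may not shorten any distance inside it. They checked that known proteins rarely break this rule. They also gave an algorithm with ratio 24 for the problem in which every *two* selected structures must obey it.

A shortcut, however, may use the bonds of many structures. The test of the entire set is called *total metric consistency* in [5], where it is proposed as a basis for branch and bound. To our knowledge, the approximability of this version has not been studied. It is natural to ask whether it also has a constant ratio, and whether a pairwise consistent set always contains a totally consistent subset of comparable weight.

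For general weights the second answer is negative, and so is the first unless P = NP. What matters is the number of different scales among the sizes of the candidates. If the sizes are at most $L$, we can achieve ratio $O(\log L)$ by using one scale only (Section 3). There are pairwise consistent sets in which nothing substantially better exists (Section 4). Our main result is that, for every large fixed $L$, it is NP-hard to improve on this ratio by more than a factor $O((\log\log L)^3)$ (Sections 5–7). The logarithm disappears when all candidates have about the same weight per residue.

The closest earlier hardness result is due to Cohen-Addad, Fan, Lee and de Mesmay [8]. They ask for a metric that agrees with as many prescribed distances as possible, and they exclude every constant ratio under the Unique Games Conjecture. In their problem the graph is arbitrary and the distances can be blown up at will. In a protein, only a few long strands can end near the same place, and the lengths of the strands are the parameter in which we want a nearly tight bound. We share their idea of testing the scales one by one against a unique game. However, we need a test of small degree whose failure is witnessed by short paths.

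We start from the 2-to-2 Games Theorem [10, 14], so the recently announced proof of the Unique Games Conjecture [15] is not needed. We adapt the alphabet reduction of Khot et al. [13], the short code of Barak et al. [3], global hypercontractivity [11, 12] and the zig-zag product [16]. The versions that we need are proved in the appendices.

## 2 Structures and their graphs

We recall the model of [5]. A protein is a chain of residues $1,\dots,n$. Consecutive residues are joined by *peptide bonds*, which are edges of length 1. An α-helix occupies one interval of the chain. A β-sheet, parallel or anti-parallel, occupies two disjoint intervals whose sizes are odd and differ by at most 2. In both cases we call the intervals *strands*. Their union is the *shell* of the structure $u$, and the number of residues in the shell is its *size* $|u|$.

The *characteristic set* of a helix is its shell. For a sheet it consists of every second residue of each strand, starting with the first. A set of structures with disjoint characteristic sets is a *packing*.

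A structure has *hydrogen bonds* between residues of its shell, and in a sheet they join the two strands. These are edges of length 2, except that the innermost bond of an anti-parallel sheet has length 0.

Let $H(u)$ consist of the shell of $u$, the peptide bonds inside it and the hydrogen bonds of $u$. Its diameter is at most $|u|$. For a set $A$ of structures, let $G(A)$ consist of the whole chain and the hydrogen bonds of all members of $A$. We say that $u\in A$ is *rigid* if distances between its residues are the same in $H(u)$ and in $G(A)$.

A packing is *totally consistent* if all its members are rigid. This property is inherited by subsets. A set is *pairwise consistent* if its subsets with at most two elements are totally consistent.

The input is a set of candidates of size at most $L$, with non-negative weights $\mathrm{wt}(u)$. We seek a totally consistent subset of maximum weight. Candidates that are not rigid even when taken alone are discarded in advance. Logarithms are binary.

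Our lower bounds use only anti-parallel sheets. For even $\ell\ge2$, a *ladder of length $\ell$* is such a sheet with strands $s_0,\dots,s_\ell$ and $s'_0,\dots,s'_\ell$, listed in the order of the chain. Its hydrogen bonds are $\{s_i,s'_{\ell-i}\}$ for even $i$, and $\{s_\ell,s'_0\}$ has length 0. Inside a ladder, any two of the four ends are at distance at most $\ell$. The distances from $s_0$ to $s_\ell$ and from $s_0$ to $s'_0$ are exactly $\ell$.

Suppose that the shells in $A$ are disjoint. A *detour* of a ladder $u\in A$ is a simple path of $G(A)$ that joins two ends of $u$ and otherwise avoids $H(u)$. If all detours have length at least $\ell$, then $u$ is rigid. A *gap* is an interval of residues that belong to no candidate. A detour that enters a gap has to cross it.

## 3 Greedy selection

We say that $u$ and $v$ are *close* if their shells are at most $\max(|u|,|v|)$ apart along the chain.

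**Lemma 1.** *A set of candidates in which no two are close is totally consistent.*

**Proof.** The set is clearly a packing. A path of length at most $|u|$ that starts in the shell of $u$ cannot reach another shell, so it lies in $G(\{u\})$. Since $H(u)$ has diameter at most $|u|$ and $u$ is rigid when taken alone, there is no shortcut. □

**Lemma 2.** *Let $|u|\le M$, and let $P$ be a packing of structures that are close to $u$ and have size at most $M$. Then $\sum_{v\in P}|v|\le 36M$.*

**Proof.** Each $v\in P$ has a strand that lies entirely within $2M$ positions of the shell of $u$. This region has at most $9M$ residues, and the strand contains at least $|v|/4$ elements of the characteristic set of $v$. □

These two lemmas give

**Theorem 1.** *Let $W$ be the maximum weight of a packing. In polynomial time we can find a totally consistent set of weight at least $W/(72\lceil\log L\rceil)$. If $|u|\le \mathrm{wt}(u)\le\kappa|u|$ for all candidates, we can find one of weight at least $W/(36\kappa)$.*

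**Proof.** Split the candidates into $\lceil\log L\rceil$ classes with sizes in $(2^{i-1},2^i]$. Scan each class by decreasing weight, and accept a candidate unless it is close to one already accepted in that class. Return the best of the resulting sets. It is totally consistent by Lemma 1.

Charge each member of an optimal packing to itself if it was accepted, and otherwise to a candidate that caused its rejection. By Lemma 2, an accepted candidate is charged by at most 72 structures, none heavier than itself. This proves the first claim.

For the second claim, scan all candidates together by decreasing size. The structures charged to $u$ then have total weight at most $36\kappa|u|\le36\kappa\,\mathrm{wt}(u)$. □

## 4 Pairwise versus total consistency

Two small sheets, each harmless by itself, can together form a shortcut for a large one. We arrange for this to happen on every scale.

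**Theorem 2.** *For all integers $r,h\ge1$ there is a pairwise consistent set of weighted ladders, in a protein with at most $14(20r)^h$ residues, such that every totally consistent subset has at most a fraction $2/(h+1)$ of its weight.*

**Proof.** Take a complete $2r$-ary tree of height $h$. A node $u$ of height $t$ is a ladder of length $\ell_t=2(20r)^t$ and weight $(2r)^t$. The total weight is $(h+1)(2r)^h$.

For a node $u$ with children $v_1,\dots,v_{2r}$ we define two intervals by concatenation:

$$F(u)=F(v_1)\cdots F(v_r)\cdot(\text{first strand of }u)\cdot F(v_{r+1})\cdots F(v_{2r}),$$

$$R(u)=R(v_1)\cdots R(v_{2r})\cdot(\text{gap})\cdot(\text{second strand of }u)\cdot(\text{gap}).$$

Both gaps have $\ell_t$ residues, and for a leaf we omit the children. The protein consists of $F(\text{root})$, a *central* gap of $\ell_h$ residues, and $R(\text{root})$. The number $g_t=|F(u)|+|R(u)|$ satisfies $g_t=2rg_{t-1}+4\ell_t+2$, with $g_{-1}=0$. By induction $g_t\le6\ell_t$, so $n\le7\ell_h$.

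Consider two ladders $u,v$, where $u$ has length $\ell$. In $G(\{u,v\})$, a detour of $u$ that ends at the second strand crosses a gap of $\ell$ residues. A detour from $s_0$ to $s_\ell$ must use a bond of $v$ to leave the part of the chain that precedes $s_0$. Then the first strand of $v$ lies in that part, and the detour can reach $s_\ell$ only by crossing the central gap. Thus $u$ is rigid, and the set is pairwise consistent.

Now let $u$ have height $t\ge1$. Take $v$ from the subtree of one of its first $r$ children, and $v'$ from the subtree of one of its last $r$ children. We can walk from $s_0$ to $v$, cross a bond of $v$, walk to the second strand of $v'$, cross a bond of $v'$, and walk to $s_\ell$. The length is at most

$$2rg_{t-1}+4\le0.6\,\ell_t+4<\ell_t .$$

So a totally consistent set that contains $u$ avoids at least $r$ of the subtrees below $u$.

It follows by induction that such a set has weight at most $2(2r)^t$ in a subtree of height $t$. If it omits the root of the subtree, the bound is $2r\cdot2(2r)^{t-1}$. Otherwise it is $(2r)^t+r\cdot2(2r)^{t-1}$. □

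Taking $r=1$ and comparing with Theorem 1, we obtain

**Corollary 1.** *The worst-case ratio between the maximum weights of a pairwise consistent set and of a totally consistent set is $\Theta(\log L)$. In terms of the length of the protein it is $\Theta(\log n)$.*

In this example $\mathrm{wt}(u)=\Theta(|u|^p)$, where $p=\log(2r)/\log(20r)$ tends to 1 as $r$ grows. Thus the constant bound in Theorem 1 fails for weights that grow as powers of the size with exponents arbitrarily close to 1.

## 5 Linked forests

The hardness proof uses an intermediate problem. A *linked forest* is a collection of complete $D$-ary trees, with levels numbered from 1 (leaves) to $k+1$ (roots). On each level $t\le k$ there is a perfect matching of the nodes, whose edges we call *links*.

A link of level $t$ has weight $D^{t-1}$, so all levels have the same total weight. We use this total as a unit. The *value* of a set of links is then the sum, over the levels, of the fraction of links that it contains.

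Fix an integer $Q\ge32D$ and let $\ell_t=2Q^t$. A set $A$ of links is *cubical* if we can mark the trees with vectors of $\mathbb F_2^k$ so that, for each link of level $t$ in $A$, the marks of its two trees differ exactly in bit $t$. It is *realizable* if the leaves have a pseudo-metric such that

- **(R1)** for $t\le k+1$, leaves under the same node of level $t$ are at distance at most $4D\ell_{t-1}$;
- **(R2)** leaves under opposite ends of a link of level $t$ in $A$ are at distance between $\ell_t/2$ and $2\ell_t$.

**Lemma 3.** *Given a linked forest, we can build a protein with a ladder of length $\ell_t$ for every link of level $t$, and with disjoint shells, so that every cubical set is totally consistent and every totally consistent set is realizable. The protein has at most $4D\ell_k$ residues per tree.*

**Proof.** The *core* of a leaf is one residue. The core of any other node is the concatenation of the blocks of its children. The *block* of a node of level $t\le k$ is

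$$(\text{gap})\cdot(\text{core})\cdot(\text{strand})\cdot(\text{gap}),$$

where each gap has $\ell_t$ residues and the strand has $\ell_t+1$. The protein is the concatenation of the cores of the roots. By induction, a core of level $t$ has at most $4D\ell_{t-1}\le\ell_t/8$ residues, and a block has at most $4\ell_t$. The ladder of a link uses the strands of its two ends. Its residues $s_0$ and $s'_0$ are adjacent to the two cores.

Let $A$ be totally consistent. Identify each leaf with its core, and measure distances in $G(A)$. The bound on the size of a core gives (R1). By rigidity, $s_0$ and $s'_0$ are at distance exactly $\ell_t$ in every ladder of level $t$ in $A$. This gives (R2).

Let $A$ be cubical, and suppose that a ladder of level $t$ in $A$ has a detour shorter than $\ell_t$. The detour cannot enter a gap of level $t$, so it leads from $s_0$ to $s'_0$.

It cannot pass through another ladder of level $t$ either. It would enter at the first residue of a strand. The last residues of both strands lead to gaps, and reaching the first residue of the other strand takes length at least $\ell_t$.

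Hence the detour stays in cores of level $t$, and it moves between them only by hydrogen bonds of lower levels. These bonds preserve bit $t$ of the mark. But the cores adjacent to $s_0$ and $s'_0$ differ in that bit, a contradiction. □

It remains to make it hard to distinguish forests that have a large cubical set from forests in which all realizable sets are small.

## 6 Codes and games

Let $\Sigma$ be a vector space over $\mathbb F_2$ with $q$ elements, and let $\Lambda$ be a finite set of *labels*. A *$w$-code* is a subspace $X\subseteq\Sigma^\Lambda$, together with a random vector $z\in X$ called the *noise*, such that

- for uniform $x\in X$, any $4w$ or fewer coordinates $x(a)$ are uniform and independent;
- $|\mathbb E\,\chi(z)|\le2^{-w}$ for every character $\chi$ of $X$ that is not a function of at most $w$ coordinates.

The simplest example is the *long code* $X=\Sigma^\Lambda$. In its noise each coordinate, independently, is 0 with probability $1/2$ and uniform otherwise. We also need a much smaller code. The following is the short code of [3], with a noise that is easy to analyze.

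**Lemma 4.** *The space of maps $\mathbb F_2^m\to\mathbb F_2^k$ whose components are polynomials of degree at most $4w$ is a $w$-code, for a noise that satisfies $\Pr[z(a)=0]\ge1/4$ for every $a$.*

**Proof.** See Appendix A. □

A permutation $\pi$ of $\Lambda$ acts on $\Sigma^\Lambda$ by $(\pi x)(\pi(a))=x(a)$. The code of Lemma 4 is preserved by translations of $\Lambda=\mathbb F_2^m$.

Let $\theta=2^{-14w}$. A *family* is a finite system of non-negative functions on $X$ whose sum is at most 1. It is *thin* if every member has mean at most $\theta$. A family $(g_i)$ *refines* $(c_j)$ if its members can be divided into groups so that the sum of group $j$ is at most $c_j$.

**Lemma 5.** *Let $X$ be a $w$-code. We can assign a vector $\varphi\in\mathbb R_{\ge0}^\Lambda$ to each family $(f_i)$, and a vector $\psi\in\mathbb R_{\ge0}^\Lambda$ to each thin family $(c_j)$, so that*

$$\|\varphi\|_2\le\sqrt w,\qquad \|\psi\|_2\le\sqrt w/\theta,\qquad \|\psi\|_1\le wq^{w/2}/\theta^2, \tag{1}$$

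*and every family $(g_i)$ that refines $(c_j)$ satisfies*

$$\sum_i\mathbb E\,f_i(x)\,g_i(x+z)\le2^{1-w}+2\sqrt{\langle\varphi,\psi\rangle}.$$

*Both assignments commute with the permutations of $\Lambda$ that preserve $X$.*

**Proof.** See Appendix B. □

It is important that $\psi$ does not depend on the refinement, because we will use a different refinement for each constraint of a game.

A *unique game* has left and right variables and a multiset of constraints $e=(U,V,\pi_e)$. Here $U$ is a left variable, $V$ is a right variable and $\pi_e$ is a permutation of the labels. A labeling satisfies $e$ if $\pi_e$ maps the label of $U$ to the label of $V$. The *value* of the game is the largest fraction of constraints satisfied by a labeling. In a *translation game* the labels form $\mathbb F_2^m$ and all $\pi_e$ are translations.

We use the following consequence of the 2-to-2 Games Theorem [10, 14]. *For every $\varepsilon>0$ there is a label set for which it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\varepsilon$.*

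If each variable $U$ has a vector $y_U\in\mathbb R^\Lambda_{\ge0}$, we define the *overlap* of these vectors as $\mathbb E_e\sum_a y_U(a)\,y_V(\pi_e(a))$.

**Lemma 6.** *Let $w\ge3$ and $k=2^w$. There are $m=O(kw)$ and $d=k^{O(1)}$ for which it is NP-hard to distinguish two kinds of translation games over $\mathbb F_2^m$, with every variable in exactly $d$ constraints:*

- *good games, which have value at least $1/6$;*
- *bad games, in which the overlap is at most $k^{-2}$ whenever the variables of one side, left or right, have vectors $\varphi$, those of the other side have vectors $\psi$, and (1) holds with $q=2^k$.*

**Proof.** See Appendix C. □

## 7 Hardness of total consistency

Fix $w\ge3$, let $k=2^w$, and take a game from Lemma 6. Let $X$ be the code of Lemma 4 for these $m,k,w$. Then $\log|X|\le k(m+1)^{4w}=2^{O(w^2)}$. For an integer $D'$ define

$$P=\mathbb Z_d\times\mathbb Z_{D'},\qquad D=|P|,\qquad J=\lceil\log(|X|D^k)\rceil,\qquad Q=160DJ^2.$$

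We choose $D'=2^{O(w^2)}$ large enough that $D'\ge100k^2J$. Then $Q=2^{O(w^2)}$.

We first sample the noise, as Alon and Roichman [1] do for Cayley graphs. For each $t\le k$, fix elements $(z_{t,i},\zeta_{t,i})$, $i\in\mathbb Z_{D'}$, of the group $X\times P^{k-t}$ such that

- **(S1)** the average of each character over these elements is within $1/k$ of its expectation on $(z,\zeta)$, where $z$ is the noise and $\zeta$ is uniform and independent of $z$;
- **(S2)** for each label $a$, at least $1/8$ of the vectors $z_{t,i}$ vanish at $a$.

By Hoeffding's inequality, independent samples fail with probability at most $4\cdot2^Je^{-D'/(4k^2)}+2^me^{-D'/32}<1$. These elements depend only on $w$, so we can find them by exhaustive search.

The constraints form a $d$-regular bipartite multigraph. Color them with $\mathbb Z_d$ so that every variable has one constraint of each color.

The forest has a tree for each variable $U$ and each $x\in X$. Its nodes of level $t$ are the tuples $(U,x,p_t,\dots,p_k)$ with entries $p_i\in P$. We obtain the parent of a node by deleting $p_t$.

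Let $\mathbf 1_t\in X$ be the constant map whose value is the $t$-th unit vector. For each constraint $e=(U,V,\pi_e)$ of color $j$, and all $i\in\mathbb Z_{D'}$, $x\in X$ and $p\in P^{k-t}$, we link

$$\big(U,\ x,\ (j,i),\ p\big)\quad\text{with}\quad\big(V,\ \pi_ex+z_{t,i}+\mathbf 1_t,\ (j,i),\ p+\zeta_{t,i}\big).$$

These links form a perfect matching on level $t$.

**Lemma 7.** *If the game is good, there is a cubical set of value at least $k/48$.*

**Proof.** Take an optimal labeling $(a_U)$, and mark the tree $(U,x)$ with $x(a_U)$. Select the links for which $e$ is satisfied and $z_{t,i}(a_V)=0$. The marks of their two trees differ exactly in bit $t$. By (S2), we select at least a fraction $\frac16\cdot\frac18$ of every level. □

**Lemma 8.** *If the game is bad, every realizable set has value at most $84w+52$.*

The proof is in Appendix D. Its idea is to follow a growing ball around a leaf, among the leaves that belong to the same variable. While such balls are small, a level with many selected links would give vectors with a large overlap. Once they are large, a few centers represent all the leaves, and the distances between these centers can serve only $O(w)$ levels on average.

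**Theorem 3.** *There are constants $c>0$ and $L_0$ such that, for every fixed $L\ge L_0$, it is NP-hard to approximate the maximum weight of a totally consistent set within ratio*

$$c\,\frac{\log L}{(\log\log L)^3}.$$

*This holds even if the candidates are anti-parallel β-sheets of size at most $L$, with disjoint shells and integer weights at most $L$.*

**Proof.** Apply Lemma 3 to our forest, and give each ladder the weight of its link. For fixed $w$ the reduction takes polynomial time. By Lemmas 3, 7 and 8, the optimum has value at least $k/48$ for a good game and at most $84w+52$ for a bad one. The ratio of these bounds is $\Omega(k/w)$.

All sizes and weights are at most $4Q^k+2\le2^{Ckw^2}$, for an absolute constant $C$. Given $L$, take the largest $w$ with $C2^ww^2\le\log L$. Then $w=O(\log\log L)$ and $k=\Omega(\log L/(\log\log L)^2)$. □

**Corollary 2.** *Unless P = NP, no polynomial time algorithm approximates the maximum weight totally consistent set within a constant ratio.*

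## 8 Conclusions and open problems

We have determined the approximability of total consistency, as a function of the largest size of a structure, up to a factor $O((\log\log L)^3)$. We have also determined, up to a constant factor, how much the pairwise test can overestimate the optimum.

Both lower bounds are worst-case statements. They use strands far longer than those of real proteins, and weights per residue that vary widely. By Theorem 1 such variation is necessary. This suggests that the way in which a predictor scores long structures against short ones affects the difficulty of the selection.

Three questions remain. The first is whether the factors $\log\log L$ can be removed from Theorem 3. The second concerns unit weights, which our lower bounds do not cover. The third concerns the dependence on $n$. Theorem 3 treats $L$ as a constant, and it does not give a hardness ratio that grows with the length of the protein.

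## Appendix

## A Proof of Lemma 4

Given at most $4w$ points, a product of fewer than $4w$ affine functions can be made equal to 1 at any one of them and to 0 at the others. This gives the required independence.

The noise is $z=\lambda y+gy'$, with four independent, uniformly chosen ingredients. The function $\lambda:\mathbb F_2^m\to\mathbb F_2$ is affine, and $g:\mathbb F_2^m\to\mathbb F_2$ has degree at most $w$. The maps $y,y':\mathbb F_2^m\to\mathbb F_2^k$ have degree at most $4w-1$ and $w$, respectively. With probability $1/4$ we have $\lambda(a)=g(a)=0$, and then $z(a)=0$.

Let $\chi$ be a character that is not a function of at most $w$ coordinates. We have $\mathbb E\chi(z)=\mathbb E\chi(\lambda y)\cdot\mathbb E\chi(gy')$. The affine functions $\lambda$ such that $\chi(\lambda y)=1$ for all $y$ form a linear space $\mathcal V$. If its codimension is $c$, then $\mathbb E\chi(\lambda y)=2^{-c}$. So we may assume $c\le w$.

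Suppose that $1\in\mathcal V$. After a linear change of coordinates, $\mathcal V$ contains all but $c$ of the coordinate functions. Every monomial of degree at most $4w$ either has degree less than $4w$ or contains one of these functions. So $\chi$ is trivial, a contradiction.

Therefore $\mathcal V$ consists of the affine functions that vanish on some affine subspace $E$ of dimension $c-1$. Choose affine coordinates in which $E$ is given by setting some coordinates to 0. If $x\in X$ vanishes on $E$, then each of its monomials contains one of these coordinates, so $\chi(x)=1$. Hence

$$\chi(x)=\prod_{a\in T}\chi_a(x(a))$$

for some $T\subseteq E$ and non-trivial characters $\chi_a$ of $\mathbb F_2^k$. By assumption $|T|>w$. Since $\dim E<w$, the restrictions of $g$ and $y'$ to $E$ are uniformly random functions. Thus $\mathbb E\chi(gy')=\Pr[g=0\text{ on }T]=2^{-|T|}<2^{-w}$. □

## B Proof of Lemma 5

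Norms of functions are taken with respect to the uniform probability measure, and $\|\cdot\|$ is the 2-norm. For $T\subseteq\Lambda$ with $|T|\le w$, let

$$f^T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[f\mid x_{T'}].$$

This is the projection of $f$ on the characters that involve exactly the coordinates in $T$. By the independence of coordinates, these projections are mutually orthogonal. The first two subsections prove a crude form of the inequalities of [11, 12] that needs only limited independence.

### B.1 Fourth moments

On the full product space $\Sigma^\Lambda$ the components $F^T$ are defined for all $T$. Put

$$\mathcal NF=\sum_T2^{-|T|}F^T,\qquad I_S=\mathbb E\Big[\Big(\sum_{T\supseteq S}F^T\Big)^2\Bigm|x_S\Big].$$

We claim that

$$\mathbb E(\mathcal NF)^4\le\sum_S\mathbb E\,I_S^2. \tag{2}$$

Let $y$ be a fixed vector in a Euclidean space, and let $y'$ be a random vector with mean 0. Square the expression $\|y\|^2+\langle y,y'\rangle+\|y'\|^2/4$, and use $2\|y\|\|y'\|^3\le\|y\|^2\|y'\|^2+\|y'\|^4$. We get

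$$\mathbb E\|y+y'/2\|^4\le\|y\|^4+\tfrac74\|y\|^2\,\mathbb E\|y'\|^2+\tfrac5{16}\mathbb E\|y'\|^4\le\big(\|y\|^2+\mathbb E\|y'\|^2\big)^2+\mathbb E\|y'\|^4 .$$

We prove (2) by induction on $|\Lambda|$. The case $\Lambda=\emptyset$ is trivial. Otherwise pick $a\in\Lambda$, fix $x(a)$, and apply the inductive hypothesis to $\sum_{T\not\ni a}F^T+\frac12\sum_{T\ni a}F^T$.

For $S\not\ni a$ and fixed $x_S$, the resulting term is $\|y+y'/2\|^4$. Here $y$ and $y'$ are the sums of $F^T$ over $T\supseteq S$ with $a\notin T$ and with $a\in T$, viewed as functions of the remaining coordinates. Now average over $x(a)$. We have $\mathbb Ey'=0$, $\|y\|^2+\mathbb E\|y'\|^2=I_S$ and $\|y'\|^2=I_{S\cup\{a\}}$, so the last display gives (2).

### B.2 Functions without dense restrictions

Let $Y\subseteq\Lambda$, and let $\mathcal T$ be the collection of subsets of $Y$ with at most $w$ elements. Suppose that $g:X\to[0,1]$ satisfies $\mathbb E[g\mid x_T]\le2^w\theta$ everywhere, for all $T\in\mathcal T$. We claim that $h=\sum_{T\in\mathcal T}g^T$ satisfies

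$$\|h\|^2\le4^{-w}\,\mathbb Eg. \tag{3}$$

For $S\in\mathcal T$ let $K_S=\sum_{S\subseteq T\in\mathcal T}\mathbb E[(g^T)^2\mid x_S]$. Then $\sum_S\mathbb EK_S\le2^w\|h\|^2$.

Fix $x_S=\sigma$, and write $T=S\cup T'$ with $T'\cap S=\emptyset$. By the formula for $g^T$, its restriction is a signed sum, over $S'\subseteq S$, of the $T'$-components of $g$ under the distribution conditioned on $x_{S'}=\sigma_{S'}$. For fixed $S'$ these components are orthogonal projections of $g$. So their squared norms add up to at most $\mathbb E[g^2\mid x_{S'}=\sigma_{S'}]\le2^w\theta$. The triangle inequality gives $K_S\le4^w\cdot2^w\theta$.

The second and fourth moments of $h$ are the same on $X$ and on $\Sigma^\Lambda$. Apply (2) to $F=\sum_{T\in\mathcal T}2^{|T|}g^T$. The components with $T\supseteq S$ remain orthogonal when $x_S$ is fixed, so $I_S\le4^wK_S$. Hence

$$\|h\|_4^4\le16^w\cdot8^w\theta\cdot2^w\|h\|^2=2^{-6w}\|h\|^2 .$$

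By Hölder's inequality, $\|h\|^2=\langle g,h\rangle\le(\mathbb Eg)^{3/4}\|h\|_4$. Together these give $\|h\|^6\le2^{-6w}(\mathbb Eg)^3$, which is (3).

### B.3 The two vectors

With $T$ ranging over sets of at most $w$ labels, define

$$\varphi(a)^2=\sum_i\sum_{T\ni a}\|f_i^T\|^2,\qquad \psi(a)^2=\sum_j\sum_{T\ni a}\Pr\big[\,|c_j^T|\ge\theta\,\big].$$

These definitions commute with the permutations that preserve $X$. In any family the squared norms add up to at most 1. So the first two bounds of (1) follow from Bessel's and Chebyshev's inequalities. A non-zero probability above is at least $q^{-w}$. Hence $\psi(a)\le q^{w/2}\psi(a)^2$, which gives the third bound.

Let $Y=\{a:\varphi(a)>\psi(a)\}$, and let $\mathcal T$ be as in B.2. Put

$$\omega=\sum_{a\notin Y}\varphi(a)^2+\sum_{a\in Y}\psi(a)^2\le\langle\varphi,\psi\rangle .$$

The sum that we want to bound is at most 1, so we may assume $\omega\le1$.

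Let $Z_j$ be the set of points at which $|c_j^T|\ge\theta$ for some non-empty $T\in\mathcal T$. Then $\sum_j\Pr[Z_j]\le\omega$. For every $g_i$ in group $j$, replace its values on $Z_j$ by 0. This decreases our sum by at most $\omega$.

Each modified $g_i$ satisfies the hypothesis of B.2. Indeed, let $T\in\mathcal T$. If the event $x_T=\sigma$ is contained in $Z_j$, then $g_i$ vanishes on it. Otherwise

$$\mathbb E[g_i\mid x_T=\sigma]\le\mathbb E[c_j\mid x_T=\sigma]=\sum_{T'\subseteq T}c_j^{T'}(\sigma)\le2^w\theta,$$

where thinness bounds the term with $T'=\emptyset$.

Now expand the modified sum as $\sum_i\sum_\chi\hat f_i(\chi)\hat g_i(\chi)\,\mathbb E\chi(z)$. We apply the Cauchy–Schwarz inequality to three groups of characters.

- Those that are not functions of at most $w$ coordinates contribute at most $2^{-w}$, by the property of the noise.
- Those that involve at most $w$ coordinates, one of them outside $Y$, contribute at most $\sqrt\omega$, by the definition of $\varphi$.
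- The remaining ones contribute at most $(4^{-w}\sum_i\mathbb Eg_i)^{1/2}\le2^{-w}$, by (3).

The original sum is therefore at most $2^{1-w}+\sqrt\omega+\omega\le2^{1-w}+2\sqrt{\langle\varphi,\psi\rangle}$. □

## C Proof of Lemma 6

### C.1 Overlap and value

Suppose that a game of value $\nu$ has vectors with $\|\varphi\|_2\le B$ on one side and $\|\psi\|_1\le B$ on the other. Choose labels independently, taking $a$ with probability at least $\varphi(a)^2/B^2$ on the first side and at least $\psi(a)/B$ on the second.

Then $\nu\ge B^{-3}\,\mathbb E_e\sum\varphi^2\psi$, where the sum runs over the pairs of labels matched by $\pi_e$. By the Cauchy–Schwarz inequality, the square of the overlap is at most $B\,\mathbb E_e\sum\varphi^2\psi$. So

$$\text{overlap}\le B^2\sqrt\nu. \tag{4}$$

Under (1) we can take $B=wq^{w/2}/\theta^2$, which does not depend on the number of labels.

### C.2 Reducing the number of labels

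Let $w_0\ge1$ and $m=14w_0$. We show that it is NP-hard to distinguish translation games over $\mathbb F_2^m$ of value at least $1/6$ from those of value at most $2^{2-w_0}$. The reduction follows [13].

Start with a unique game with label set $\Lambda_0$, whose value is at least $1/3$ or at most $\varepsilon$. Let $X_0=(\mathbb F_2^m)^{\Lambda_0}$ be the long code, viewed as a $w_0$-code.

For each old variable $U$, a new labeling specifies a table $F_U:X_0\to\mathbb F_2^m$ such that $F_U(x+\gamma)=F_U(x)+\gamma$ for all constant maps $\gamma$. Thus there is one new variable for each coset of the constant maps. The new constraints are

$$F_U(x)=F_V(\pi_ex+z),$$

for uniform $e$ and $x$ and the noise $z$, with multiplicities proportional to their probabilities. They are translations.

If a labeling $(a_U)$ satisfies $1/3$ of the old constraints, then the tables $F_U(x)=x(a_U)$ satisfy at least $1/6$ of the new ones.

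Conversely, the level sets of any table have measure $2^{-14w_0}$, so their indicators form a thin family. Apply Lemma 5 to each old constraint, with $g_i=c_i$. By concavity and (4), the new value is at most $2^{1-w_0}+2B_0\varepsilon^{1/4}$, where $B_0$ depends only on $w_0$. It remains to choose $\varepsilon$ small enough.

Now let $B=w2^{kw/2}/\theta^2$, and choose $w_0=O(kw)$ so that $B^2\,2^{1-w_0/2}\le k^{-2}/2$. By (4), when the value is small, all vectors satisfying (1) with $q=2^k$ have overlap at most $k^{-2}/2$.

### C.3 Reducing the degree

Let $\lambda=\theta/(4wk^2)$. For some $d_0=\lambda^{-O(1)}=k^{O(1)}$, we can construct in polynomial time a $d_0$-regular multigraph on any given number of vertices whose non-trivial normalized eigenvalues have absolute value at most $\lambda$. It suffices to take a constant degree expander (see [9]), add loops, and raise it to a power.

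For each variable of the game from C.2, place such a graph on its constraints. As in the zig-zag product [16], the final game has a left copy and a right copy of each constraint as its variables. For every $e=(U,V,\pi_e)$, every neighbor $e'$ of $e$ in the graph of $U$, and every neighbor $e''$ of $e$ in the graph of $V$, we impose $\pi_e$ between the left copy of $e'$ and the right copy of $e''$.

The degree is $d=d_0^2$. The value does not decrease, since each copy can take the label of the corresponding endpoint.

Suppose that the copies have vectors satisfying (1). Their overlap is the average over $e$ of an inner product, in which the two vectors are averages over the neighbors of $e$. Replace them by the averages over all constraints of $U$ and of $V$.

By the eigenvalue bound, each replacement changes the vectors by at most $\lambda$ times their norm bound, in root mean square. So the overlap changes by at most $2\lambda w/\theta=k^{-2}/2$. The new averages also satisfy (1), and they are vectors for the game from C.2. If that game has small value, the overlap of the copies is therefore at most $k^{-2}$. □

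## D Proof of Lemma 8

### D.1 Types of pairs

Fix a realizable set $A$ and its pseudo-metric. The *cloud* of a variable is the set of leaves of its trees. For a leaf $\xi$, let $\mathrm{rad}(\xi)$ be the least radius within which $\xi$ sees more than a fraction $\theta$ of its own cloud.

A link of level $t$ gives $D^{t-1}$ *pairs* of leaves, obtained by inserting the same $p_1,\dots,p_{t-1}$ at both ends. The pairs of level $t$ form a perfect matching between the left and the right leaves. The value of $A$ is the sum, over $t$, of the fraction of these pairs that come from $A$.

A pair of level $t$ that comes from $A$ is *wide* if one of its leaves has $\mathrm{rad}>\ell_{t+1}$. It is *narrow* if both leaves have $\mathrm{rad}<\ell_{t-1}$.

In every other case, one of its leaves has $\ell_{t-1}\le\mathrm{rad}\le\ell_{t+1}$. A leaf satisfies this for at most three values of $t$, so such pairs contribute at most 6. We will show that wide pairs contribute at most 40, and narrow pairs at most $84w+6$.

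### D.2 Wide pairs

We use the region growing argument of Awerbuch [2]. *Suppose that a finite pseudo-metric space has non-negative integer weights with sum at most $2^J$, and let $\rho>0$. Then there are sets of positive weight and diameter at most $2J\rho$, at mutual distances greater than $\rho$, that contain at least half of the weight.*

To see this, take a remaining point of positive weight. Find the least $i\ge0$ such that the remaining weight within $(i+1)\rho$ of it is at most twice the remaining weight within $i\rho$. Then $i\le J$. Output the remaining points of the smaller ball, delete those of the larger one, and repeat.

Fix $t$. Let $F$ be the set of links of level $t$ in $A$ whose right end has a leaf with $\mathrm{rad}>\ell_{t+1}$ under it. We claim that $F$ contains at most a fraction $20/k$ of the level.

We call the nodes of level $t+1$ *points*, and we view each link of level $t$ as an edge between the parents of its ends. The points of a variable form the group $X\times P^{k-t}$. To measure distances, represent each point by one of its leaves.

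Let $\delta=4D\ell_t$. By (R1), the leaves under a point are within $\delta$ of each other. By (R2), the edges of $F$ have length at most $3\delta$.

For each left variable, apply region growing to its points with $\rho=6\delta$, using degrees in $F$ as weights. We get *left sets* of diameter at most $12J\delta$. Delete the edges of $F$ whose left point is in no left set.

Then do the same for each right variable, with the remaining degrees and $\rho'=(12J+6)\delta$. We get *right sets*, and again we delete the edges that miss them. At least a quarter of $F$ survives.

A right set has positive weight, so it has a leaf with $\mathrm{rad}>\ell_{t+1}$ under it. All its leaves are within

$$2J\rho'+2\delta\le152DJ^2\ell_t\le\ell_{t+1}$$

of that leaf. Hence the set contains at most a fraction $\theta$ of the points of its variable.

Consider a constraint $e=(U,V,\pi_e)$. For a left set $I$ of $U$, let $N_I$ be the set of points of $V$ that are joined to $I$ by surviving edges of $e$. The sets $N_I$ are disjoint, because left sets are more than $6\delta$ apart. Each $N_I$ has diameter at most $\rho'$, so it is contained in a single right set.

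Among the links of level $t$ that belong to $e$, the fraction of surviving ones is at most

$$\sum_I\Pr_{x,p,i}\big[(x,p)\in I,\ \ (\pi_ex+z_{t,i}+\mathbf 1_t,\ p+\zeta_{t,i})\in N_I\big].$$

Replace $(z_{t,i},\zeta_{t,i})$ by $(z,\zeta)$ from (S1). The two convolution operators differ by at most $1/k$ in norm. Since the sets $I$ are disjoint, and so are the sets $N_I$, the Cauchy–Schwarz inequality shows that the sum changes by at most $1/k$.

For left sets $I$ of $U$ and right sets $K$ of $V$, define

$$f_I(x)=\Pr_p[(x,p)\in I],\qquad g_I(x)=\Pr_p[(x+\mathbf 1_t,p)\in N_I],\qquad c_K(x)=\Pr_p[(x+\mathbf 1_t,p)\in K].$$

Because $\zeta$ is uniform, the new sum equals $\sum_I\mathbb E\,f_I(x)\,g_I(\pi_ex+z)$.

The family $(c_K)$ is thin, and $(g_I)$ refines it. The families $(f_I)$ and $(c_K)$ depend on $U$ and $V$, respectively, but not on $e$. So Lemma 5 assigns one vector to each variable, and it bounds the new sum by

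$$\frac2k+2\Big(\sum_a\varphi_U(a)\,\psi_V(\pi_e(a))\Big)^{1/2}.$$

Average over $e$. The game is bad, so by concavity the surviving links form at most a fraction $1/k+2/k+2/k$ of the level. This proves the claim about $F$.

The same argument works with the sides exchanged. Seen from its right end, a link adds $z_{t,i}+\mathbf 1_t$, applies $\pi_e^{-1}$ and subtracts $\zeta_{t,i}$. The change of sign preserves (S1), and Lemma 6 covers both sides. Thus wide pairs contribute at most $40/k$ on each level, and at most 40 in total.

### D.3 Narrow pairs

We choose centers as in the density nets of Chan, Dinitz and Gupta [6]. The *ball* of a leaf $\xi$ consists of the leaves of its cloud within distance $\mathrm{rad}(\xi)$. Scan each cloud by increasing radius, and make a leaf a *center* if its ball misses the balls of the earlier centers. A cloud has fewer than $1/\theta$ centers. Every leaf $\xi$ has a center $o(\xi)$ in its cloud at distance at most $2\,\mathrm{rad}(\xi)$.

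Let $o$ be a center, let $j$ be a color, and consider the constraint of color $j$ at the variable of $o$. Let $n_t(o,j)$ count the centers in the two clouds of this constraint that lie within $\ell_t/8$ of $o$. We say that $(o,j)$ *doubles at $t$* if $n_{t+1}(o,j)\ge2n_t(o,j)$. The counts are non-decreasing in $t$ and lie between 1 and $2/\theta$. So $(o,j)$ doubles at no more than $\mu=\log(2/\theta)=14w+1$ levels.

Write $j_t(\xi)$ for the first component of the entry $p_t$ of a leaf $\xi$. In a pair $\xi,\xi'$ of level $t$, both leaves have the same $j_t$, namely the color $j$ of the constraint of the link.

If the pair is narrow, then by (R2) the distance between $o(\xi)$ and $o(\xi')$ is greater than $\ell_t/4$ and less than $3\ell_t$. The balls of radius $\ell_t/8$ around these two centers are therefore disjoint. Both are contained in the ball of radius $\ell_{t+1}/8$ around either center. Hence whichever of $(o(\xi),j)$ and $(o(\xi'),j)$ has the smaller count $n_t$ doubles at $t$.

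Let $Z_o(\xi)$ be the number of levels $t\le k$ at which $(o,j_t(\xi))$ doubles. We have shown that narrow pairs contribute at most the mean of $Z_{o(\xi)}(\xi)$ over the left leaves, plus its mean over the right leaves.

For a uniform leaf $\xi$ of a cloud, the colors $j_1(\xi),\dots,j_k(\xi)$ are uniform and independent. So for a fixed center $o$, the variable $Z_o$ is a sum of independent indicators with total mean at most $\mu$. It follows that $\mathbb E\,2^{Z_o}\le e^\mu$. By Jensen's inequality,

$$\mathbb E\,Z_{o(\xi)}(\xi)\le\log\sum_o\mathbb E\,2^{Z_o}\le\log(e^\mu/\theta)\le3\mu .$$

Narrow pairs thus contribute at most $6\mu=84w+6$. The three types together give $84w+52$. □
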